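# From Exchange Inequalities to Counting Inequalities: A Four Functions Theorem with Applications to M-Convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A four functions theorem is proved for every sum-preserving exchange rule on an abelian group, deterministic or random, that depends only on the difference of the two points. The monotonicity hypothesis of Halikias, Klartag and Slomka is thus unnecessary. Consequently, for a convex cone of functions with finite domains that is closed under reflections, an exchange inequality holds for constrained minima if and only if it holds for partition functions. This turns Murota's exchange axiom, and his theorems on minimization under a sum constraint, into counting theorems for the M-convex functions induced by such cones, including those from graph factors. For arbitrary M-convex functions on finite jump systems, and for their sums, linear marginals of the Gibbs weights are shown to be log-concave along progressions whose step is divisible by an integer depending only on the dimension and the linear map.

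**Keywords:** jump system, discrete convex function, four functions theorem, log-concavity, graph factor

**AMS Classifications:** 05A20; 90C27, 52A40, 60E15.

## 1 Introduction

Murota [18] introduced M-convex functions on constant-parity jump systems in order to explain the tractability of the minsquare factor problem. For minimization with a prescribed component sum $k$, he proved three facts: optimality can be tested within $\ell_1$-distance four, optimal solutions can be chosen increasing in $k$, and the optimal value is convex in $k$. He also observed that these functions need not extend to convex functions.

Ordinary convexity survives integration as well as minimization. If $f$ is convex, the marginals of $e^{-f}$ are log-concave, by Prékopa's theorem. This paper asks when an exchange axiom has the same effect. It suffices that the exchange can be chosen from the *difference* of the two points, without looking at their position.

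The first result of this type is the four functions theorem of Ahlswede and Daykin [1], where $(x,y)$ is exchanged for $(x\wedge y,x\vee y)$. Klartag and Lehec [11] treated rounded midpoints. Halikias, Klartag and Slomka [10] covered all translation-equivariant exchanges on $\mathbf Z^n$ that are monotone in the sense of Knothe, and entropy versions are given in [9], [21]. The exchanges behind jump systems, such as switching along an alternating trail, come with no such monotonicity.

Other counting inequalities are known for constant-sum systems, through the Lorentzian polynomials of Brändén and Huh [4]. More recently, Leake and Mohammadi Yekta [15] proved that the number of lattice points in the fibers of a unimodular matrix is log-concave along lines, extending an argument of Csikvári and Imolay [7]. Neither theory covers nonbipartite structures in general. Our proof shares with [7], [15] the idea of squaring a count and regrouping the pairs so that the same problem reappears. Grouping pairs by their sum is also a classical approach to Prékopa's theorem [5].

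All functions below have finite effective domains. The results are as follows.

(i) The four functions inequality holds for every exchange rule that depends only on the difference. It holds even for each coefficient of the convolution (Theorem 2.1).

(ii) In a convex cone of functions closed under reflections, an exchange inequality for minima is equivalent to the corresponding inequality for partition functions (Theorem 2.5). For M-convex functions induced by such cones, this gives counting versions of the exchange axiom and of Murota's three theorems (Theorems 3.1 and 4.1–4.3).

(iii) For any sum $F$ of M-convex functions on jump systems, the linear marginals of $e^{-F}$ are log-concave along lines in the cosets of a sublattice. The sublattice depends only on the dimension and the linear map (Theorem 5.1).

The sublattice in (iii) has large index, which is unavoidable for sums. We do not settle whether step two suffices for the component sum of every *single* M-convex function. Example 4.1 shows that (ii) does not reach all of them.

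## 2 Exchange Rules

Let $\Gamma$ be an abelian group. For $F:\Gamma\to\mathbf R\cup\{+\infty\}$, with $\operatorname{dom}F=\{x\mid F(x)<+\infty\}$ finite, define
$$Z(F)=\sum_x e^{-F(x)}.$$
An *exchange rule* $\lambda$ assigns to each $z\in\Gamma$ a finitely supported probability distribution $\lambda_z$ on $\Gamma$. No relation between different $\lambda_z$ is assumed. We consider the following uniform exchange axiom for four functions.

**(U-EXC)** For all $x\in\operatorname{dom}F_1$ and $y\in\operatorname{dom}F_2$,
$$F_1(x)+F_2(y)\ \ge\ \mathbb E\,[\,G_1(x+h)+G_2(y-h)\,],\qquad h\sim\lambda_{y-x}.$$

**Theorem 2.1** *If $F_1,F_2,G_1,G_2$ satisfy (U-EXC) for some exchange rule, then for every $c\in\Gamma$,*
$$\sum_x e^{-F_1(x)-F_2(c-x)}\ \le\ \sum_x e^{-G_1(x)-G_2(c-x)}. \tag{2.1}$$
*In particular, $Z(F_1)Z(F_2)\le Z(G_1)Z(G_2)$.*

(Proof) Fix the rule and a positive integer $M$. Consider all quadruples that satisfy (U-EXC) and have $1\le|\operatorname{dom}F_i|\le M$ for $i=1,2$. Let $C$ be the supremum, over these quadruples, of
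$$\frac{Z(F_1)Z(F_2)}{Z(G_1)Z(G_2)}.$$
For each $(x,y)$, some $h$ in (U-EXC) gives a value at most the expectation. Hence $e^{-F_1(x)-F_2(y)}\le Z(G_1)Z(G_2)$. So the denominator is positive and $C\le M^2$.

Take such a quadruple, and denote the two sides of (2.1) by $L(c)$ and $R(c)$. Suppose $L(c)>0$, and put
$$\begin{aligned}
F_1'(x)&=F_1(x)+F_2(c-x), & F_2'(y)&=F_1(c-y)+F_2(y),\\
G_1'(x)&=G_1(x)+G_2(c-x), & G_2'(y)&=G_1(c-y)+G_2(y).
\end{aligned}$$
The pairs $(x,y)$ and $(c-y,c-x)$ have the same difference, so the same distribution of $h$ applies to both. For $x\in\operatorname{dom}F_1'$ and $y\in\operatorname{dom}F_2'$, adding the two instances of (U-EXC) gives
$$\begin{aligned}
F_1'(x)+F_2'(y)&\ge\mathbb E\,[G_1(x+h)+G_2(y-h)+G_1(c-y+h)+G_2(c-x-h)]\\
&=\mathbb E\,[G_1'(x+h)+G_2'(y-h)].
\end{aligned}$$
Also $\emptyset\ne\operatorname{dom}F_i'\subseteq\operatorname{dom}F_i$. The new quadruple is therefore among those defining $C$.

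Since $Z(F_1')=Z(F_2')=L(c)$ and $Z(G_1')=Z(G_2')=R(c)$, we obtain
$$L(c)\le\sqrt C\,R(c). \tag{2.2}$$
This also holds when $L(c)=0$. Summing over $c$ and taking the supremum over quadruples gives $C\le\sqrt C$. Thus $C\le1$, and (2.2) implies (2.1). ■

**Remark 2.1** On $\mathbf Z^n$, the rule $h=z\wedge0$ gives the theorem of [1], and $h=\lfloor z/2\rfloor$ gives that of [11]. The deterministic rules are exactly the translation-equivariant operations of [10].

Dependence on the position cannot be allowed in general. Every sum of two points of $\{0,1\}$ is a sum of a point of $\{0\}$ and a point of $\{0,1,2\}$, but $2\cdot2>1\cdot3$. ■

The theorem has a dual form in terms of Shannon entropy $H$. It removes the monotonicity hypothesis from Theorem 1.4 of [21].

**Theorem 2.2** *Let $\lambda$ be an exchange rule. Any two finitely supported distributions on $\Gamma$ have a coupling $(X,Y)$ such that, with $h\sim\lambda_{Y-X}$ given $(X,Y)$,*
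$$H(X+h)+H(Y-h)\ge H(X)+H(Y).$$

(Proof) See Section 6.1. ■

Exchange axioms in optimization assert only that some exchange exists. We now show when a uniform rule follows automatically.

A family $\mathcal F$ of functions on $\mathbf Z^E$ is a *reflection cone* if it is closed under addition, multiplication by positive reals, and the reflections $F\mapsto F(c-\cdot)$ for $c\in\mathbf Z^E$. The function identically equal to $+\infty$ is always included. A reflection cone is also closed under translations.

For $x,y\in\operatorname{dom}F$, put
$$D(h)=F(x+h)+F(y-h)-F(x)-F(y),$$
and call $h$ *admissible* for $(F,x,y)$ if $D(h)\le0$.

**Lemma 2.3** *Let $\mathcal F$ be a reflection cone, $z\in\mathbf Z^E$ and $S\subseteq\mathbf Z^E$. Consider the triples $(F,x,y)$ with $F\in\mathcal F$, $x,y\in\operatorname{dom}F$ and $y-x=z$. Suppose that such triples exist and that each has an admissible vector in $S$. Then one finitely supported distribution on $S$ satisfies $\mathbb E\,D(h)\le0$ for all of them.*

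(Proof) This is a separation argument of the kind used to construct fractional polymorphisms in valued constraint satisfaction [6].

By translation it suffices to treat $x=0$ and $y=z$. For $F\in\mathcal F$ finite at these points, write $D_F$ for $D$, and put $S_F=\{h\in S\mid D_F(h)<+\infty\}$. These sets are finite and nonempty, and $S_{F+G}=S_F\cap S_G$. Choose $F_0$ with $|S_{F_0}|$ minimum. Then $S_0=S_{F_0}$ is contained in every $S_F$.

Applying the hypothesis to $F+\varepsilon F_0$ and letting $\varepsilon\downarrow0$, we find $\min_{h\in S_0}D_F(h)\le0$. The vectors $D_F|_{S_0}$ thus form a convex cone that misses the open positive orthant. A separating hyperplane provides a nonzero nonnegative vector whose inner product with every $D_F|_{S_0}$ is nonpositive. Normalizing it gives the distribution. ■

Let $A:\mathbf Z^E\to\mathbf Z^V$ be linear. The *projection* and the *partition function* of $F$ are
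$$f(b)=\min\{F(x)\mid Ax=b\},\qquad P(b)=\sum_{Ax=b}e^{-F(x)}. \tag{2.3}$$

**Lemma 2.4** *Let $x,y\in\operatorname{dom}F$, $b=Ax$ and $b'=Ay$. Let $f'$ be the projection of $F'(w)=F(w)+F(x+y-w)$. Then $f'(b+a)=f'(b'-a)$ for all $a$. If $f'(b+a)\le f'(b)$, then $(F,x,y)$ has an admissible $h$ with $Ah=a$.*

(Proof) The first assertion follows from $F'(w)=F'(x+y-w)$. For the second, let $x+h$ attain $f'(b+a)$. Then $F'(x+h)\le f'(b)\le F'(x)$. ■

**Theorem 2.5** *Let $\mathcal F$ be a reflection cone, let $d\in\mathbf Z^V$, and let $T\subseteq\mathbf Z^V$ be finite and nonempty. The following are equivalent.*

*(a) For all $F\in\mathcal F$ and $b\in\mathbf Z^V$,*
$$f(b)+f(b+d)\ge\min_{a\in T}\,[f(b+a)+f(b+d-a)].$$

*(b) For all $F\in\mathcal F$ and $x,y\in\operatorname{dom}F$ with $A(y-x)=d$, there is an admissible $h$ with $Ah\in T$.*

*(c) There is one exchange rule such that, for all triples in (b), a vector $h\sim\lambda_{y-x}$ satisfies $Ah\in T$ and $\mathbb E\,D(h)\le0$.*

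*(d) For all $F\in\mathcal F$ and $b\in\mathbf Z^V$,*
$$P(b)P(b+d)\le\sum_{a\in T}P(b+a)P(b+d-a).$$

(Proof) Applying (a) to the function $F'$ of Lemma 2.4 gives $2f'(b+a)\le2f'(b)$ for some $a\in T$, and hence (b). Lemma 2.3 turns (b) into (c).

Assume (c). Let $F_1,F_2,G_1$ be the restrictions of $F$ to $A^{-1}(b)$, $A^{-1}(b+d)$ and $A^{-1}(b+T)$, respectively, and let $G_2=F$. Here a restriction takes the value $+\infty$ off the given set. These four functions satisfy (U-EXC). Summing (2.1) over all $c$ with $Ac=2b+d$ gives (d).

Finally, apply (d) to $\beta F$, take $-\beta^{-1}\log$ of both sides, and let $\beta\to\infty$. This gives (a). ■

## 3 Counting without a Sum Constraint

We use the notation of [18]. Thus $\chi_v$ is a unit vector, $b(V)$ is the sum of the components of $b$, and $[b,b']$ is the integer box spanned by $b$ and $b'$. A $(b,b')$-*increment* is a vector $s=\pm\chi_v$ with $b+s\in[b,b']$. We write $a\sqsubseteq d$ for $a\in[0,d]$.

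A function $f$ with nonempty domain is *M-convex* if it satisfies the following axiom.

**(M-EXC)** Whenever $b,b'\in\operatorname{dom}f$ and $s$ is a $(b,b')$-increment, some $(b+s,b')$-increment $t$ satisfies
$$f(b)+f(b')\ge f(b+s+t)+f(b'-s-t).$$

The domain is then a constant-parity jump system. The axiom is plainly preserved by restriction to a box, by addition of a separable convex function, and by sign changes of coordinates.

We also use two theorems of Kobayashi, Murota and Tanaka [12]. If $f_1$ and $f_2$ are M-convex, then so are their convolution and their composition,
$$b\mapsto\min_a\,[f_1(a)+f_2(b-a)],\qquad (b_1,b_2)\mapsto\min_a\,[f_1(b_1,a)+f_2(b_2,a)], \tag{3.1}$$
provided that the resulting domain is nonempty.

Call $(\mathcal F,A)$ an *M-convex cone* if $\mathcal F$ is a reflection cone and every member with nonempty domain has an M-convex projection.

**Example 3.1** Let $(V,E)$ be a graph, with loops and parallel edges allowed, and let $Ax$ be the degree vector of $x\in\mathbf Z^E$. Consider the functions
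$$F(x)=\sum_{e\in E}\psi_e(x(e))+\sum_{v\in V}\varphi_v((Ax)(v)), \tag{3.2}$$
where $\psi_e$ and $\varphi_v$ are convex on finite integer intervals and $+\infty$ elsewhere. They form a reflection cone.

To see that the projections are M-convex, translate each edge interval to start at zero. Then replace $e$ by parallel edges whose weights are the successive differences of $\psi_e$. Example 2.2 of [18] applies, and the vertex terms are separable convex. The minsquare objective is a special case. ■

**Example 3.2** All M-convex functions on constant-sum systems in $\mathbf Z^3$ form an M-convex cone, with $A$ the identity. These functions need not be separable.

Only closure under addition needs a proof. A nonzero vector $b'-b\in\mathbf Z^3$ with sum zero has exactly one positive component or exactly one negative component. Given increments $s,t$ of opposite signs, one of them is therefore the forced partner of the other in (M-EXC). So every such pair satisfies the exchange inequality, and these inequalities can be added. ■

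**Example 3.3** M-convex cones can be joined. Given $(\mathcal F_1,A_1)$ and $(\mathcal F_2,A_2)$, take the functions $F_1(x_1)+F_2(x_2)$, restricted by prescribing any value for $A_1x_1-A_2x_2$ on a set of shared coordinates. Project to the unshared coordinates. These functions form a reflection cone, and their projections are M-convex by (3.1). With sign changes, this gives nonbipartite networks whose nodes carry the nonseparable costs of Example 3.2. ■

**Theorem 3.1** *Let $F$ belong to an M-convex cone. For $b,b'\in\mathbf Z^V$ and any $(b,b')$-increment $s$,*
$$P(b)P(b')\le\sum_tP(b+s+t)\,P(b'-s-t),$$
*where $t$ ranges over the $(b+s,b')$-increments.*

(Proof) If there is no such $t$, then $b'=b+s$ and the left side vanishes by parity. Otherwise (M-EXC) is condition (a) of Theorem 2.5. ■

Equality holds for the subgraphs of $K_4$ with $b=0$ and $b'=(1,1,1,1)$, where each side equals three.

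Log-concavity along all lines fails for graphs. A triangle has subgraphs with degrees $(0,0,0)$ and $(2,2,2)$, but none with degrees $(1,1,1)$. Even steps remove this obstruction.

**Theorem 3.2** *For $F$ of the form (3.2) and all $a,b\in\mathbf Z^V$,*
$$P(b-2a)\,P(b+2a)\le P(b)^2.$$

(Proof) We verify (b) of Theorem 2.5. Let $Az=4a$. Take $|z(e)|$ copies of each edge $e$, all with the sign of $z(e)$. At every vertex, pair as many positive ends with negative ends as possible. This leaves $4|a(v)|$ unpaired ends at $v$, all with the sign of $a(v)$.

The pairing decomposes the copies into alternating trails. Regard the trails with unpaired ends as the edges of a multigraph on $V$, and split each $v$ into $|a(v)|$ vertices of degree four. By Petersen's theorem [20], the resulting 4-regular multigraph has a 2-factor. The signed sum $h$ of its trails satisfies $h\sqsubseteq z$ and $Ah=2a$. Convexity of the terms in (3.2) makes $h$ admissible. ■

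The corresponding statement for minima, convexity on cosets of $2\mathbf Z^V$, is due to Lassota and Ligthart [14]. Liu [16] treats general M-convex functions.

## 4 Counting under a Sum Constraint

Throughout this section, $F$ belongs to an M-convex cone and has nonempty domain. Put
$$P_k=\sum_{b(V)=k}P(b),\qquad\Lambda=\{k\mid P_k>0\}.$$
By (M-EXC), $\Lambda$ is an arithmetic progression with difference two. For $k\in\Lambda$, let $\pi_k$ be the distribution $P(b)/P_k$ on $\{b\mid b(V)=k\}$.

The first theorem is the counterpart of local optimality within distance four.

**Theorem 4.1** *If $b\ne b'$ and $b(V)=b'(V)$, then*
$$P(b)P(b')\le\sum_aP(b+a)\,P(b'-a),$$
*where $a$ ranges over the vectors with $a\sqsubseteq b'-b$, $a(V)=0$ and $0<\|a\|_1\le4$.*

(Proof) We verify (b) of Theorem 2.5, in the notation of Lemma 2.4. For $\varepsilon>0$, let $g$ be the restriction of $f'-\varepsilon\|\cdot-b\|_1$ to $[b,b']$. The subtracted term is affine on this box, so $g$ is M-convex. Moreover $g(b')<g(b)$, since $f'(b')=f'(b)$.

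By Theorem 4.1 of [18], a point that is not optimal for its component sum can be improved within distance four while keeping that sum. Hence some $a$ of the stated kind satisfies $f'(b+a)<f'(b)+4\varepsilon$. Let $\varepsilon\downarrow0$ and apply Lemma 2.4. ■

Increasing optimal solutions become an increasing coupling.

**Theorem 4.2** *There are random vectors $B_k\sim\pi_k$ $(k\in\Lambda)$ such that $B_k\le B_{k+2}$ almost surely whenever $k,k+2\in\Lambda$.*

(Proof) In Section 6.2 we show that every triple with $(A(y-x))(V)=2$ has an admissible $h$ with $Ah\ge0$ and $(Ah)(V)=2$. Lemma 2.3 makes this choice uniform.

Let $U\subseteq\mathbf Z^V$ be upward closed. Define four restrictions of $F$ by the following conditions on $b=Ax$:
$$\begin{aligned}
F_1&:\ b\in U,\ b(V)=k, & F_2&:\ b\notin U,\ b(V)=k+2,\\
G_1&:\ b\in U,\ b(V)=k+2, & G_2&:\ b\notin U,\ b(V)=k.
\end{aligned}$$
They satisfy (U-EXC). Theorem 2.1 gives
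$$\pi_k(U)\,(1-\pi_{k+2}(U))\le\pi_{k+2}(U)\,(1-\pi_k(U)),$$
that is, $\pi_k(U)\le\pi_{k+2}(U)$. By Strassen's theorem [22], these inequalities for all upward closed $U$ give an increasing coupling of $\pi_k$ and $\pi_{k+2}$. Join the successive couplings into a Markov chain. ■

**Theorem 4.3** *For every $k$, we have $P_{k-2}P_{k+2}\le P_k^2$.*

(Proof) Apply Theorem 2.5 to the map $x\mapsto(Ax)(V)$, with $d=4$ and $T=\{2\}$. Condition (a) says that the sum-constrained minima of an M-convex function form a convex sequence. This is Theorem 4.3 of [18]. ■

**Remark 4.1** In (3.2), let $\psi_e$ vanish on $\{0,1\}$, and let each $\varphi_v$ vanish on a prescribed interval. Theorem 4.3 then says that the number of subgraphs with degrees in these intervals is log-concave in the number of edges. This special case is Conjecture 1 of Wagner [23]. ■

Some M-convex functions arise from no M-convex cone.

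**Example 4.1** Take the wheel with hub $o$ and rim $\mathbf Z/5\mathbf Z$, and its adjacency matrix over $\mathrm{GF}(2)$. The nonsingular principal submatrices form an even delta-matroid [2]. Take the symmetric difference of each of its members with $\{o\}$. The resulting constant-parity jump system consists of all six singletons, all six five-element sets, and the ten triples
$$\{o,i,i+1\},\qquad\{i,i+1,i+3\}\qquad(i\in\mathbf Z/5\mathbf Z).$$

Suppose that the function equal to zero on this system, and $+\infty$ elsewhere, were a projection in an M-convex cone. Condition (b) of Theorem 2.5, for the map used in Theorem 4.3, would exchange a singleton and its complement for two complementary triples. No two of the ten triples are complementary.

The counts $6,10,6$ are nevertheless log-concave. The example therefore limits the method, but does not refute Theorem 4.3 for general M-convex functions. ■

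## 5 Arbitrary M-Convex Functions

For sufficiently divisible steps, a single exchange rule works for all M-convex functions in a given dimension. It then also works for their sums.

Let $n=|V|$, and let $N\subseteq\mathbf Z^V$ be a finite set with $N=-N$ and $N\supseteq\{0,\pm1\}^V$. An *$N$-polytope* is a polytope defined by inequalities with normals in $N$. A convex function on $\mathbf R^V$ is *$N$-convex* if its domain is a finite union of $N$-polytopes, on each of which it is affine. We use the same name for its restriction to $\mathbf Z^V$.

For example, suppose that $N$ contains normals sufficient to describe all 0/1 polytopes in $\mathbf R^V$. Then every integrally convex function [8], [19] with finite domain is $N$-convex. An M-convex function on a jump system need not be $N$-convex for any $N$.

Let $A$ be an integer matrix with $n$ columns. Let $\Delta$ be the least common multiple of the absolute values of the nonzero $n\times n$ determinants whose rows are taken from $N$ and from $A$. Put
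$$m=2(n+1)(n^2+3)\,\Delta.$$

**Theorem 5.1** *Let $F:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be a finite sum of $N$-convex functions and M-convex functions on finite constant-parity jump systems. Then $P(b)=\sum_{Ax=b}e^{-F(x)}$ satisfies*
$$P(b-ma)\,P(b+ma)\le P(b)^2$$
*for all integer vectors $a$ and $b$.*

Note that $m$ does not depend on the number of summands, their values, or the sizes of their domains. The proof uses two lemmas, which are proved in Sections 6.3 and 6.4. Inequalities of this kind are studied under the name of cone superadditivity in [13].

**Lemma 5.2** *Let $g$ be $N$-convex on $\mathbf R^V$, and let $x,y\in\operatorname{dom}g$. If $\langle\nu,h\rangle\langle\nu,y-x-h\rangle\ge0$ for all $\nu\in N$, then*
$$g(x+h)+g(y-h)\le g(x)+g(y).$$

**Lemma 5.3** *Let $f$ be M-convex, $x,y\in\operatorname{dom}f$, and $h=u_1+\dots+u_r$ with $u_j\in2\mathbf Z^V$. Suppose that for every $j$ and every $\nu\in\{0,\pm1\}^V$,*
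$$\langle\nu,u_j\rangle>0\quad\Longrightarrow\quad\langle\nu,y-x-h\rangle\ge(n^2+2)\langle\nu,u_j\rangle. \tag{5.1}$$
*Then $h$ is admissible for $(f,x,y)$.*

(Proof of Theorem 5.1) Put $q=n^2+2$ and $r=(n+1)(q+1)$, so that $m=2r\Delta$. For $z\in\mathbf Z^V$ with $Az=2ma$, define
$$\begin{aligned}
C&=\{w\in\mathbf R^V\mid\langle\nu,w\rangle\ge0\text{ for all }\nu\in N\text{ with }\langle\nu,z\rangle\ge0\},\\
Q&=\{w\in C\mid Aw=\Delta a\}.
\end{aligned}$$
The cone $C$ is pointed, and each $\nu\in N$ is either nonnegative or nonpositive throughout $C$. The polyhedron $Q$ contains $z/(4r)$, and its vertices are integral by Cramer's rule. By Carathéodory's theorem we can write
$$z=\sum_{i=0}^n\mu_iw_i+w_*,\qquad\mu_i\ge0,\qquad\sum_i\mu_i=4r,$$
where the $w_i$ are vertices of $Q$ and $w_*\in C$.

We have
$$\sum_{i=0}^n\max(0,\lfloor\mu_i/2\rfloor-q)\ge2r-(n+1)(q+1)=r.$$
So there are integers $k_i$ with $0\le k_i\le\max(0,\lfloor\mu_i/2\rfloor-q)$ and $\sum_ik_i=r$. Put
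$$h=\sum_ik_i\,(2w_i).$$
Then $Ah=ma$, and both $h$ and $z-h$ lie in $C$. Hence Lemma 5.2 applies whenever $y-x=z$.

If $k_i>0$, then $\mu_i-2k_i\ge2q$, so $z-h-q(2w_i)\in C$. Any $\nu\in N$ that is positive on $2w_i$ is nonnegative on $C$. Therefore (5.1) holds for the decomposition of $h$ into $k_i$ copies of each $2w_i$, and Lemma 5.3 applies.

Thus $h$ depends only on $z$ and is admissible for every summand of $F$, whenever $x,y\in\operatorname{dom}F$ and $y-x=z$. Apply Theorem 2.1 with $F_1$ and $F_2$ the restrictions of $F$ to the fibers over $b-ma$ and $b+ma$, and with $G_1=G_2$ its restriction to the fiber over $b$. ■

**Remark 5.1** Exponential dependence on $n$ is necessary, even for $Ax=x(V)$. Let $n\ge2$. For $1\le i<n$, consider the points with even sum in a large box that satisfy $x_{i+1}=x_1+\dots+x_i$. They form a constant-parity jump system, namely a product of two such systems.

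The intersection of these $n-1$ systems consists of the multiples of $(1,1,2,\dots,2^{n-2})$ in the box. Their component sums are the multiples of $2^{n-1}$ in a long interval. If $2^{n-1}$ does not divide $m$, choose $a$ with $ma\equiv2^{n-2}\pmod{2^{n-1}}$. Then $P(0)P(2ma)>0=P(ma)$. ■

## 6 Proofs

### 6.1 Proof for the entropy inequality

We prove Theorem 2.2. Let $\Pi$ be the polytope of couplings. Let $G_1$ and $G_2$ range over real functions on the finite sets of possible values of $X+h$ and $Y-h$, respectively.

The Gibbs variational formula states that $H(W)=\inf_G\,[\mathbb E\,G(W)+\log Z(G)]$. The maximum over $\Pi$ of $H(X+h)+H(Y-h)$ is therefore
$$\max_{\Pi}\ \inf_{G_1,G_2}\ \bigl\{\mathbb E\,[G_1(X+h)+G_2(Y-h)]+\log Z(G_1)+\log Z(G_2)\bigr\}. \tag{6.1}$$
The expression in braces is linear in the coupling and convex in $(G_1,G_2)$. The minimax theorem allows the two operations to be interchanged.

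Fix $G_1$ and $G_2$. By linear programming duality, the maximum of the expectation equals $\mathbb E\,F_1(X)+\mathbb E\,F_2(Y)$, where $F_1$ and $F_2$ are functions on the two given supports satisfying (U-EXC). This value is at least
$$H(X)+H(Y)-\log Z(F_1)-\log Z(F_2).$$
By Theorem 2.1, (6.1) is at least $H(X)+H(Y)$. ■

### 6.2 Proof for the nonnegative exchange

Let $F$ belong to an M-convex cone, let $x,y\in\operatorname{dom}F$, and suppose that $d=A(y-x)$ has $d(V)=2$. We prove by induction on $\|d\|_1$ that some admissible vector has an image of the form $\chi_u+\chi_v\sqsubseteq d$.

Choose $u$ with $d(u)>0$. Apply (M-EXC) to the function $f'$ of Lemma 2.4, with $s=\chi_u$. This gives an admissible vector with image $\chi_u+t\sqsubseteq d$. If $t$ is positive, we are done. This covers the case $\|d\|_1=2$.

Otherwise the set
$$S=\{h\mid 0\ne Ah\sqsubseteq d,\ (Ah)(V)=0\}$$
contains an admissible vector. Choose $h\in S$ minimizing $D$.

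The function $\tilde F(w)=F(w)+F(w+h)$ belongs to the cone and is finite at $x$ and $y-h$. By induction, $(\tilde F,x,y-h)$ has an admissible $h'$ whose image is nonnegative, has sum two, and satisfies $Ah'\sqsubseteq d-Ah$. In terms of the original triple, this admissibility reads
$$D(h')+D(h+h')\le D(h). \tag{6.2}$$

Put $h''=y-x-h-h'$. Then $D(h'')=D(h+h')$, $Ah''\sqsubseteq d$ and $(Ah'')(V)=0$. If $Ah''\ne0$, then $h''\in S$, and (6.2) together with the choice of $h$ gives $D(h')\le0$. If $Ah''=0$, then $y-x-h$ has image $Ah'$, and $D(y-x-h)=D(h)\le0$. ■

### 6.3 Proof for $N$-convex functions

We prove Lemma 5.2. The domain of $g$ is convex and is a finite union of $N$-polytopes. Its affine hull is that of a piece of maximum dimension, and each of its facets contains a facet of such a piece. Hence it is itself an $N$-polytope.

Put $v=y-x-h$. For $s,t\in[0,1]$ and $\nu\in N$, the number $\langle\nu,x+sh+tv\rangle$ lies between $\langle\nu,x\rangle$ and $\langle\nu,y\rangle$. Therefore $\gamma(s,t)=g(x+sh+tv)$ is finite, continuous, convex and piecewise affine on the unit square.

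Inside the square, $\gamma$ is locally affine off finitely many lines $\alpha s+\beta t=\text{const}$. By hypothesis these can be written with $\alpha,\beta\ge0$. When such a line is crossed with $t$ increasing, at a point on no other line, continuity and convexity force the gradient to change by a nonnegative multiple of $(\alpha,\beta)$.

So $\partial\gamma/\partial s$ is nondecreasing in $t$ for almost every $s$. Integration and continuity give
$$\gamma(1,0)-\gamma(0,0)\le\gamma(1,1)-\gamma(0,1),$$
which is the assertion. ■

### 6.4 Proof for M-convex functions

We prove Lemma 5.3. The plan is to compare slopes on different cosets of $2\mathbf Z^V$ with slopes of the convex closure.

**Claim 1.** Let $g$ be M-convex, $x,y\in\operatorname{dom}g$ and $s=\pm\chi_v$. Put $\rho=\sum_{w\ne v}|y(w)-x(w)|$. If $\langle s,y-x\rangle\ge\rho+2$, then
$$g(x)+g(y)\ge g(x+2s)+g(y-2s).$$

We use induction on $\rho$. Apply (M-EXC) with the increment $s$. If its partner is $s$, as must happen when $\rho=0$, we are done. Otherwise the partner $t$ lies in another coordinate, and $y'=y-s-t\in\operatorname{dom}g$. By induction,
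$$g(x)+g(y')\ge g(x+2s)+g(y'-2s).$$
Now $y-(y'-2s)=3s+t$. Apply (M-EXC) to this pair with the increment $t$. Its partner must be $s$, so
$$g(y'-2s)+g(y)\ge g(y-2s)+g(y').$$
Adding the two inequalities proves Claim 1.

For an M-convex function $f$ and $v\in V$, define a function on $\mathbf Z\times\{0,1\}^{V\setminus\{v\}}$ by
$$f_v(a,\varepsilon)=\min\{f(x)\mid x(v)=a,\ x(w)\equiv\varepsilon(w)\ (\mathrm{mod}\ 2)\text{ for }w\ne v\}.$$
For each $w\ne v$, the pairs $(x(w),\varepsilon(w))$ with even sum in a large box form a constant-parity jump system. The function $f_v$ is the composition of $f$ with these systems, so it is M-convex by (3.1). In particular, (M-EXC) shows that for fixed $\varepsilon$ it is convex in $a$, in steps of two.

**Claim 2.** For every $b\in\operatorname{dom}f$ there are $p\in\mathbf R^V$ and $w\in\operatorname{dom}f$ with the following properties:

- $b$ minimizes $f-\langle p,\cdot\rangle$ over $b+2\mathbf Z^V$;
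- $w$ minimizes $f-\langle p,\cdot\rangle$ over $\mathbf Z^V$;
- $\|w-b\|_\infty\le n$.

The first property is a subgradient form of the inequality studied in [16]. We include a proof. Write $V=\{1,\dots,n\}$. We choose $p(1),\dots,p(n)$ successively so that, after step $j$, the point $b$ minimizes $f(x)-\sum_{i\le j}p(i)x(i)$ among the points of $b+2\mathbf Z^V$ with $x(i)=b(i)$ for all $i>j$.

At step $j$, let $g$ be the function $f(x)-\sum_{i<j}p(i)x(i)$, restricted by $x(i)=b(i)$ for $i>j$. The function $a\mapsto g_j(a,b\bmod2)$ is convex on $b(j)+2\mathbf Z$. Its value at $b(j)$ is $g(b)$, by the previous step, or trivially if $j=1$. Take $p(j)$ to be a subgradient there.

Now let $w$ be a global minimizer of $f-\langle p,\cdot\rangle$ nearest to $b$ in $\ell_1$-distance. Let $g$ be the restriction of this function to $[w,b]$, so that $w$ is the unique minimizer of $g$. Suppose that $|b(v)-w(v)|\ge n+1$ for some $v$, and put
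$$X=(w(v),\,w\bmod2),\qquad Y=(b(v),\,b\bmod2).$$
Then $g_v(X)=g(w)$ and $g_v(Y)=g(b)$.

Claim 1 applies to $g_v$, with $s$ directed from $X$ to $Y$ in the first coordinate. However, $g_v(X+2s)>g(w)$ by uniqueness, and $g_v(Y-2s)\ge g(b)$ by the first property. This contradicts Claim 1 and proves Claim 2.

**Claim 3.** Let $u\in2\mathbf Z^V$ and $v\in\mathbf Z^V$, and suppose that $f$ is finite at $x$, $x+u$, $x+v$ and $x+v+u$. Assume that $\langle\nu,v\rangle\ge(n^2+2)\langle\nu,u\rangle$ whenever $\nu\in\{0,\pm1\}^V$ and $\langle\nu,u\rangle>0$. Then
$$f(x+u)-f(x)\le f(x+v+u)-f(x+v).$$

Apply Claim 2 at $x+u$ to obtain $(p,w)$, and at $x+v$ to obtain $(p',w')$. Then
$$f(x+u)-f(x)\le\langle p,u\rangle,\qquad\langle p',u\rangle\le f(x+v+u)-f(x+v).$$
It remains to show that $\langle p,u\rangle\le\langle p',u\rangle$.

The convex closure $\bar f$ is affine on the convex hull of each set of minimizers of a linear perturbation of $f$. These hulls cover its domain. Each such set of minimizers is a jump system [18, Proposition 3.4], and the convex hull of a finite jump system is defined by inequalities with normals in $\{0,\pm1\}^V$ [3], [17]. So $\bar f$ is $\{0,\pm1\}^V$-convex.

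We have $w'-w-u=v-2u+\eta$, where $\|\eta\|_\infty\le2n$. If $\langle\nu,u\rangle>0$, then $\langle\nu,u\rangle\ge2$, and hence
$$\langle\nu,w'-w-u\rangle\ge n^2\langle\nu,u\rangle-2n^2\ge0.$$
The case $\langle\nu,u\rangle<0$ is covered by replacing $\nu$ with $-\nu$. Lemma 5.2 now gives
$$\bar f(w+u)+\bar f(w'-u)\le\bar f(w)+\bar f(w').$$
Since $p$ and $p'$ are subgradients of $\bar f$ at $w$ and $w'$, it follows that $\langle p,u\rangle\le\langle p',u\rangle$. This proves Claim 3.

To finish, put $v=y-x-h$ and $x_j=x+u_1+\dots+u_j$ for $0\le j\le r$. For $K>0$, let $f^K$ be the convolution of $f$ with the restriction of $K\|\cdot\|_1$ to the points of even sum in a large fixed box around the origin. By (3.1), $f^K$ is M-convex. If the box is large enough, $f^K$ is finite at every $x_j$ and $x_j+v$.

Apply Claim 3 to $f^K$ at $x_{j-1}$ with $u=u_j$, and sum over $j$. This gives
$$f^K(x+h)+f^K(y-h)\le f^K(x)+f^K(y)\le f(x)+f(y).$$
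As $K\to\infty$, the function $f^K$ increases pointwise to $f$. Lemma 5.3 follows. ■

## References

[1] R. Ahlswede and D. E. Daykin: An inequality for the weights of two families of sets, their unions and intersections, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **43** (1978), 183–185.

[2] A. Bouchet: Representability of Δ-matroids, in: *Combinatorics (Eger, 1987)*, North-Holland, 1988, 167–182.

[3] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics*, **8** (1995), 17–32.

[4] P. Brändén and J. Huh: Lorentzian polynomials, *Annals of Mathematics*, **192** (2020), 821–891.

[5] H. J. Brascamp and E. H. Lieb: Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma, in: *Functional Integration and Its Applications*, Clarendon Press, 1975, 1–14.

[6] D. A. Cohen, M. C. Cooper, P. Creed, P. G. Jeavons, and S. Živný: An algebraic theory of complexity for discrete optimization, *SIAM Journal on Computing*, **42** (2013), 1915–1939.

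[7] P. Csikvári and A. Imolay: Covers, orientations and factors, *Electronic Journal of Combinatorics*, **27** (2020).

[8] P. Favati and F. Tardella: Convexity in nonlinear integer programming, *Ricerca Operativa*, **53** (1990), 3–44.

[9] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali: Transport proofs of some discrete variants of the Prékopa–Leindler inequality, arXiv:1905.04038.

[10] D. Halikias, B. Klartag, and B. A. Slomka: Discrete variants of Brunn–Minkowski type inequalities, arXiv:1911.04392.

[11] B. Klartag and J. Lehec: Poisson processes and a log-concave Bernstein theorem, *Studia Mathematica*, **247** (2019), 85–107.

[12] Y. Kobayashi, K. Murota, and K. Tanaka: Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics*, **21** (2007), 107–129.

[13] Y. Kobayashi, K. Murota, and R. Weismantel: Cone superadditivity of discrete convex functions, *Mathematical Programming*, **135** (2012), 25–44.

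[14] A. Lassota and K. Ligthart: Parameterized algorithms for matching integer programs with additional rows and columns, arXiv:2503.05548.

[15] J. Leake and M. Mohammadi Yekta: Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917.

[16] X. Liu: Jensen's inequality on parity classes of jump M-convex functions, arXiv:2610.13965.

[17] L. Lovász: The membership problem in jump systems, *Journal of Combinatorial Theory (B)*, **70** (1997), 45–66.

[18] K. Murota: M-convex functions on jump systems: A general framework for minsquare graph factor problem, METR 2004-43, University of Tokyo, 2004; *SIAM Journal on Discrete Mathematics*, **20** (2006), 213–226. Statement numbers refer to the report.

[19] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[20] J. Petersen: Die Theorie der regulären graphs, *Acta Mathematica*, **15** (1891), 193–220.

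[21] B. A. Slomka: A remark on discrete Brunn–Minkowski type inequalities via transportation of measure, arXiv:2008.00738.

[22] V. Strassen: The existence of probability measures with given marginals, *Annals of Mathematical Statistics*, **36** (1965), 423–439.

[23] D. G. Wagner: Enumeration of spanning subgraphs with degree constraints, arXiv:math/0412059.
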